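# Sliding-Window Thompson Sampling under Abrupt and Smooth Changes: Sharper Regret Bounds and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Trovò, Paladino, Restelli, and Gatti (2020) proposed Sliding-Window Thompson Sampling (SW-TS) for $K$-armed bandits whose expected rewards jump at $B_N$ breakpoints and otherwise drift by at most $\sigma$ per round. They assume that the arms are $\Delta$-close in at most $G\Delta$ of the $N$ rounds. We determine the regret attainable under these assumptions. When $G$ is proportional to $N$, we prove that the unmodified algorithm has regret $\tilde O(\sqrt{KB_NN}+N(K\sigma)^{2/3})$. For fixed $K$, the original theorem and its later correction yield $\tilde O(B_N^{1/4}N^{3/4}+N\sigma^{1/4})$. We then show that, up to a factor $O(\log N)$, the minimax regret is
$$\sqrt{KB_NN}+G(K\sigma)^{2/3}+\min\{K\sigma N,\sqrt{K\sigma GN}\}.$$
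Hence SW-TS is near-optimal when $G$ is proportional to $N$. When $\sigma N\ll G\ll N$, it is suboptimal for every window length, and a policy with several windows closes the gap.

## 1. Introduction

In a Multi-Armed Bandit (MAB) problem, a learner repeatedly picks one of $K$ arms and sees only the reward of that arm. In applications such as pricing and advertising, the expected rewards move over time, sometimes by sudden shocks and sometimes by slow trends. Performance is then measured by the dynamic pseudo-regret, the loss against an oracle that picks the best arm in every round.

SW-TS handles both kinds of change by running Thompson Sampling on the last $\tau$ rounds. Trovò et al. (2020) analyze it with $B_N$ breakpoints, a drift of at most $\sigma$ per round, and a *margin condition*: for $\Delta<\Delta_0$, at most $G\Delta$ rounds have two arms within $\Delta$ of each other, where $G=FN^\beta$. Their unified result (Theorem 3) bounds the regret by
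$$O\left(\tau B_N+G\Delta+\frac{NK\log\tau}{\tau(\Delta-2\sigma\tau)^2}\right),\qquad 2\sigma\tau<\Delta\le\Delta_0. \tag{1}$$
Fiandri, Metelli, and Trovò (2024) found an error in the proof and derived a bound of the same form.

Bound (1) charges a unit loss to every round with a small gap, and it treats all other rounds as if their gap were $\Delta$. Both steps lose polynomial factors. Our contributions are the following:

- We prove a sharper bound for the same algorithm (Theorem 1). The term $G\Delta\ge G\sigma\tau$ becomes $G(\sigma\tau)^2$, and the factor $(\Delta-2\sigma\tau)^{-2}$ disappears.
- We give a policy with several windows, for which $G(\sigma\tau)^2$ is replaced by $G(K\sigma)^{2/3}$ (Theorem 2).
- We prove a lower bound for all policies (Theorem 3). It identifies the minimax regret within a factor $O(\log N)$, and within a constant factor in a wide range of settings without breakpoints.
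- We show that the tuned rate of Theorem 1 is the true worst-case rate of SW-TS for two smoothly changing arms, up to logarithms (Theorem 4).

**Table 1.** Regret after tuning, for fixed $K$ and $\Delta_0$, with $G\sigma\ge16$ and logarithms omitted. The first three rows show what the cited results yield in this setting.

| | $G=N$ | $B_N=0$ and $\sigma N\le G\le N$ |
|---|---|---|
| SW-TS, bound (1) | $B_N^{1/4}N^{3/4}+N\sigma^{1/4}$ | $G^{3/4}(\sigma N)^{1/4}$ |
| Rexp3 (Besbes et al., 2014) | $B_N^{1/3}N^{2/3}+N\sigma^{1/3}$ | $N\sigma^{1/3}$ |
| Exp3.S (Auer et al., 2002) | $\sqrt{B_NN}+N\sigma^{1/2}$ | $G^{1/2}(\sigma N)^{1/2}$ |
| **SW-TS, Theorem 1** | $\sqrt{B_NN}+N\sigma^{2/3}$ | $G^{1/3}(\sigma N)^{2/3}$ |
| **Minimax, Theorems 2 and 3** | $\sqrt{B_NN}+N\sigma^{2/3}$ | $G\sigma^{2/3}+\sigma N$ |

## 2. Related Works

Garivier and Moulines (2011) analyze sliding windows under abrupt changes. Combes and Proutiere (2014) study smooth changes under the margin condition with $\beta=1$ and obtain an average regret of $\tilde O(\sigma^{1/4})$. Corollary 5 of Trovò et al. (2020) states $\tilde O(\sigma^{1/2})$ for SW-TS. Its proof drops the term $F\varepsilon$ between their Equations (122) and (123), and optimizing (1) gives only $\tilde O(\sigma^{1/4})$. Our exponent $2/3$ improves on both and is optimal.

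Other guarantees do not use the margin condition directly. Besbes, Gur, and Zeevi (2014) bound the regret through the total variation of the means. Exp3.S (Auer, Cesa-Bianchi, Freund, & Schapire, 2002) bounds it through the number of changes of the best arm, which here is at most $B_N+2G\sigma$. Suk and Kpotufe (2022), Abbasi-Yadkori, György, and Lazić (2023), and Zhang (2026) match Exp3.S up to logarithms without knowing that number.

The closest gap-dependent result is due to Krishnamurthy and Gopalan (2021), who analyze an elimination algorithm for slow drift without breakpoints. As we understand it, their bound charges every stretch of about $\sigma^{-2/3}$ rounds, so it does not fall below $N\sigma^{2/3}$ as $G$ decreases. For two arms, $B_N=0$ and $\beta=1$, it appears to give that order up to powers of $\log N$. In this special case, what we add is the guarantee for SW-TS, the removal of the logarithms by our second policy, and the lower bound under the margin condition. The same exponent arises for bandits with i.i.d. covariates (Perchet & Rigollet, 2013).

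We borrow several ideas. The analysis of SW-TS uses the posterior-odds argument of Agrawal and Goyal (2017). Our second policy lets an arm rest for a time that grows with its gap, as in Slivkins and Upfal (2008) and Krishnamurthy and Gopalan (2021). It works at dyadic scales, as in Perchet and Rigollet (2013) and Slivkins (2014). It takes a minimum of confidence bounds over windows (Seznec, Ménard, Lazaric, & Valko, 2020), with confidence levels in the style of MOSS (Audibert & Bubeck, 2010). Theorem 3 adapts constructions of Auer et al. (2002), Garivier and Moulines (2011), and Besbes et al. (2014).

## 3. Problem Formulation

There are $K\ge2$ arms and $N$ rounds. The rewards $X_{i,t}\sim Be(\mu_{i,t})$ are independent, and their means are fixed in advance. A policy $\mathfrak U$ selects arm $i_t$ at round $t$ and observes $X_{i_t,t}$. Let $\mu_t^*:=\max_i\mu_{i,t}$ and $\Delta_{i,t}:=\mu_t^*-\mu_{i,t}$. The dynamic pseudo-regret is
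$$\overline R_N(\mathfrak U):=\mathbb E\Big[\sum_{t=1}^N\Delta_{i_t,t}\Big].$$
Let $g_t$ be the difference between the two largest means at round $t$, and let $H(\Delta):=|\{t\le N: g_t\le\Delta\}|$.

**Assumption 1.** *At most $B_N$ breakpoints divide the horizon into phases. Within each phase, $|\mu_{i,t+1}-\mu_{i,t}|\le\sigma$ for every arm, where $\sigma>0$.*

**Assumption 2.** *There are $G\ge0$ and $\Delta_0\in(0,1)$ such that $H(\Delta)\le G\Delta$ for all $0<\Delta<\Delta_0$.*

We write $\mathcal C$ for the class of instances satisfying both assumptions. Trovò et al. (2020) count the rounds in which *any* two arms are close, while we count only the two best. Our upper bounds therefore cover all their instances, with $G=FN^\beta$. For $K=2$ the two conditions coincide.

Throughout, $C$ and $c$ denote positive universal constants whose values may change from line to line.

## 4. Sliding-Window Thompson Sampling

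### 4.1 The Algorithm

The *window* of round $t$ consists of rounds $\max\{1,t-\tau\},\dots,t-1$. Let $T_{i,t}$ and $S_{i,t}$ be the numbers of pulls and successes of arm $i$ in that window.

> **Algorithm 1: SW-TS** (Trovò et al., 2020). At each round $t$:
> 1. For each arm $i$, independently draw $\vartheta_{i,t}\sim\mathrm{Beta}(S_{i,t}+1,\,T_{i,t}-S_{i,t}+1)$.
> 2. Play $i_t=\arg\max_i\vartheta_{i,t}$.

### 4.2 Finite-Time Analysis in the Abruptly and Smoothly Changing Setting

The results of this section are proved in Appendix B.

**Theorem 1.** *Let $2\le\tau\le N$ satisfy $650\,\sigma\tau<\Delta_0$ and $\gamma:=K\log\tau/\tau\le1$. On every instance in $\mathcal C$,*
$$\overline R_N(\text{SW-TS})\le 8\tau B_N+C\left[G\sigma^2\tau^2+\frac{\gamma N}{\Delta_0}+G\gamma\log\frac e\gamma\right].$$

The range of windows is smaller than in (1) by a constant factor. Within this range, Theorem 1 implies (1) for every admissible $\Delta$. Indeed, (1) is trivial unless $\gamma\le\Delta^2$. In that case the three terms in brackets are at most $G\Delta^2$, $\gamma N/\Delta$ and $2G\Delta$.

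**Corollary 1.** *Let $G=FN$ and $1/N\le\sigma\le1/K$. With $\tau=\lceil\min\{(K/\sigma^2)^{1/3},\sqrt{KN/B_N}\}\rceil$,*
$$\overline R_N(\text{SW-TS})=O\Big(\big(\sqrt{KB_NN}+N(K\sigma)^{2/3}\big)\log^2\tau\Big),$$
*where the constant depends only on $F$ and $\Delta_0$.*

For example, take fixed $K$, $B_N=0$ and $\sigma=1/N$. The regret is then $\tilde O(N^{1/3})$, whereas (1) gives $\tilde O(N^{3/4})$.

The difficulty in the proof is that the algorithm selects the rewards left in a window, so they are not independent given their number. We first show that, from any history, the largest Thompson sample is unlikely to stay low for half a window. We then show that once it is high, it can fall only slowly, because an arm that displaces the leader collects enough rewards to take its place. This lets us multiply the failure probabilities of three separate windows, which gives the required order.

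## 5. Multi-Window Algorithm

### 5.1 The Algorithm

An arm with gap $\delta$ needs about $\delta/\sigma$ rounds to become optimal by drift. A single window cannot suit all values of $\delta$, so we use one for each scale. For $j\ge0$, define
$$\delta_j:=2^{-j},\qquad w_j:=\min\{\tau,\lceil\delta_j/\sigma\rceil\},\qquad \rho_j:=\frac K{\delta_j^2}\Big(\frac1\tau+\frac\sigma{\delta_j}\Big).$$
The *levels* are the indices $j$ with $\rho_j\le1$. For each level, set $\ell_j:=\log(e/\rho_j)$ and $n_j:=\lceil\ell_j/\delta_j^2\rceil$, and cut the horizon into consecutive blocks of $w_j$ rounds.

> **Algorithm 2: Multi-Window UCB (MW-UCB).** At each round $t$:
> 1. For each arm $i$ and level $j$, let $T_{i,j,t}$ and $\hat\mu_{i,j,t}$ be the number and the average of the rewards of arm $i$ observed so far in the current block of level $j$.
> 2. Set $U_{i,t}:=\min\{\hat\mu_{i,j,t}+2\delta_j: T_{i,j,t}\ge n_j\}$, with $\min\emptyset=+\infty$.
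> 3. Play $i_t\in\arg\max_iU_{i,t}$.

### 5.2 Finite-Time Analysis in the Abruptly and Smoothly Changing Setting

**Theorem 2.** *Let $K\le\tau\le N$ and $\sigma\tau\le\Delta_0$, and put $L:=\log(e\tau/K)$. On every instance in $\mathcal C$,*
$$\overline R_N(\text{MW-UCB})\le8\tau B_N+C\left[G(K\sigma)^{2/3}+\frac{KL}\tau\Big(\frac N{\Delta_0}+GL\Big)\right].$$

The cost of the drift no longer grows with $\tau$, and the algorithm does not need to know $G$. The proof is in Appendix C.

## 6. Lower Bounds

The results of this section are proved in Appendix D. We work in the range
$$K\sigma<\Delta_0\le\tfrac14,\qquad 16/\sigma\le G\le N,\qquad KB_N\le N/16. \tag{2}$$
The condition $G\sigma\ge16$ allows two arms to cross by drift. Let $R^*:=\inf_{\mathfrak U}\sup_{\mathcal C}\overline R_N(\mathfrak U)$.

**Theorem 3.** *Under (2),*
$$R^*\ge c\left[\sqrt{KB_NN}+G(K\sigma)^{2/3}+K\sigma N\log\Big(1+\sqrt{\tfrac G{K\sigma N}}\Big)\right].$$

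**Corollary 2.** *Fix $\Delta_0$ and assume (2). Then $R^*=\Omega(\Psi)$ and $R^*=O(\Psi\log N)$, where*
$$\Psi:=\sqrt{KB_NN}+G(K\sigma)^{2/3}+\min\{K\sigma N,\sqrt{K\sigma GN}\}.$$
*If moreover $B_N=0$ and $G\ge(K\sigma)^{1-\eta}N$ for a fixed $\eta>0$, then*
$$R^*=\Theta\Big(G(K\sigma)^{2/3}+K\sigma N\log\frac1{K\sigma}\Big).$$

The upper bound is attained by MW-UCB when $G\ge K\sigma N$, and by Exp3.S otherwise. For $G=N$ and $B_N=0$, the optimal average regret is $\Theta((K\sigma)^{2/3})$, with no logarithmic factor.

By Corollaries 1 and 2, SW-TS is minimax optimal up to logarithms when $\beta=1$. The next result shows that it is not optimal when $\sigma N\ll G\ll N$.

**Theorem 4.** *There is a universal $\sigma_0>0$ with the following property. Assume (2), $K=2$, $B_N=0$, $\sigma\le\sigma_0$ and $G\ge\sigma N$. For every window $\tau$, some instance in $\mathcal C$ has*
$$\overline R_N(\text{SW-TS})\ge c\,G^{1/3}(\sigma N)^{2/3}.$$

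For fixed $\Delta_0$, Theorem 1 with $\tau$ of order $(N/(G\sigma^2))^{1/3}$ matches this within a factor $O(\log^2(1/\sigma))$.

## 7. Conclusions and Future Work

Under the assumptions for which it was designed, SW-TS has polynomially smaller regret than its earlier analyses show. It is near-optimal when $\beta=1$, while for $\sigma N\ll G\ll N$ a policy with several windows does strictly better. A gap of at most $O(\log N)$ in the minimax rate remains outside the range covered by the second part of Corollary 2. Our constants are not optimized, and the tuning uses $\sigma$ and $B_N$. The cost of not knowing these parameters under the margin condition is a natural next question.

## Appendix A. Preliminaries

Let $\mathcal H_t$ be the history before round $t$, including earlier Thompson samples. Let $\mathrm{kl}$ be the Bernoulli relative entropy and $\Phi$ the standard normal distribution function. By the Beta-Binomial identity,
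$$\pi_y(n,s):=\mathbb P\big(\mathrm{Beta}(s+1,n-s+1)\ge y\big)=\mathbb P\big(\mathrm{Bin}(n+1,y)\le s\big).$$
In particular, $\pi_y(n,s)$ is nondecreasing in $s$.

**Lemma 1.** *Let $a>0$.*

*(a) Fix an arm $i$ and a starting round. Let $Z_n$ be the sum of $X_{i,t}-\mu_{i,t}$ over the first $n$ pulls of arm $i$ from that round on. The probability that, for some $n\ge m$, the $n$-th pull occurs and $Z_n\ge na$ is at most $e^{-2ma^2}$. The same holds for $-Z_n$.*

*(b) If $n\ge1$ and $\vartheta\sim\mathrm{Beta}(s+1,n-s+1)$, then each of the events $\vartheta\ge s/n+a$ and $\vartheta\le s/n-a$ has probability at most $e^{-2na^2}$.*

*Proof.* (a) By Hoeffding's lemma, $\exp(4aZ_n-2a^2n)$, with $n$ the current number of pulls, is a supermartingale over the rounds. Apply Ville's maximal inequality.

(b) For $y=s/n+a\le1$ we have $(n+1)y-s\ge(n+1)a$. Apply Hoeffding's inequality to $\mathrm{Bin}(n+1,y)$. The other tail is symmetric. ∎

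**Lemma 2** (Zubkov & Serov, 2013). *For integers $0\le s<n$ and $y\in(0,1)$,*
$$\mathbb P(\mathrm{Bin}(n,y)\le s)\ge\Phi\Big(\mathrm{sgn}(s/n-y)\sqrt{2n\,\mathrm{kl}(s/n,y)}\Big).$$

For $s=0$, this follows directly from $\Phi(-x)\le e^{-x^2/2}$.

**Lemma 3** (Agrawal & Goyal, 2017, Lemma 2.9). *Let $0<y<y+\varepsilon\le1$ and $S\sim\mathrm{Bin}(n,y+\varepsilon)$. Then $\mathbb E[1/\pi_y(n,S)]-1$ is at most $3/\varepsilon$ if $n<8/\varepsilon$. Otherwise it is at most*
$$C\left(e^{-n\varepsilon^2/2}+\frac{e^{-n\,\mathrm{kl}(y,y+\varepsilon)}}{(n+1)\varepsilon^2}+\frac1{e^{n\varepsilon^2/4}-1}\right).$$

In both cases the bound is at most $C/((n+1)\varepsilon^2)$, which is the form we use.

Call a round $t$ *clean* if $[t-7\tau,t+\tau]\cap[1,N]$ lies within one phase. At most $8\tau B_N$ rounds are not clean.

**Lemma 4.** *Cut the horizon into consecutive blocks of length $w\le\tau\le N$, the last possibly shorter. At most $2H(x+2\sigma(w-1))/w$ blocks contain a clean round with $g_t\le x$.*

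*Proof.* Within a phase, $g_t$ changes by at most $2\sigma$ per round. Hence all rounds within distance $w-1$ of such a clean round are counted by $H':=H(x+2\sigma(w-1))$. So at most $H'/w$ complete blocks qualify. If the incomplete block qualifies, the last $w$ rounds show that $1\le H'/w$. ∎

We also use two immediate facts. If $\Delta_{i,t}>0$, then $g_t\le\Delta_{i,t}$. For every $\Delta>0$,
$$H(\Delta)\le G\Delta+N\,\mathbb 1\{\Delta\ge\Delta_0\}. \tag{3}$$

## Appendix B. Sliding-Window Thompson Sampling: Proofs

Let $J_b:=\{(b-1)\tau+1,\dots,b\tau\}$. We complete the last block by freezing the means after round $N$. Let $\Theta_t:=\max_i\vartheta_{i,t}$. The window of a round contains all earlier rounds of its block. Therefore
$$\text{the $k$-th pull of arm $i$ within a block occurs with }T_{i,t}\ge k-1. \tag{4}$$

In Lemmas 5 and 6 we fix an arm, denoted by $*$, and numbers $0<y<y+\varepsilon\le1$. We write
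$$p_t:=\pi_y(T_{*,t},S_{*,t}),\qquad A_v:=1+\frac1{v\varepsilon}.$$

**Lemma 5.** *Let $t>\tau$, and suppose that the mean of arm $*$ is at least $y+\varepsilon$ throughout the window of round $t$. For all $v\ge1$ and $u>0$,*
$$\mathbb P\big(v\le T_{*,t}+1<\tfrac43v,\ p_t<u\ \big|\ \mathcal H_{t-\tau}\big)\le CA_v\sqrt u.$$

*Proof.* Let $c_0:=\inf_{D\ge0}e^{4D/3}\Phi(-\sqrt{2D})$, a universal constant in $(0,1/2]$. The claim is trivial for $u\ge c_0$, so write $u=c_0e^{-4x/3}$ with $x>0$. Put
$$n:=T_{*,t},\qquad k:=n-S_{*,t},\qquad f:=\frac{k+1}{n+1},\qquad z:=1-y\ge\varepsilon.$$
By Lemma 2, $p_t\ge1/2$ if $f\le z$, and $p_t\ge c_0\exp(-\frac43(n+1)\mathrm{kl}(f,z))$ otherwise. On the event in the statement we therefore have $f>z$ and $\mathrm{kl}(f,z)>3x/(4v)$.

Unless the event is empty, there is thus a deterministic $a\in(z,1)$ with $\mathrm{kl}(a,z)=3x/(4v)$, and the event implies $f>a$. Consider
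$$\Lambda:=\Big(\frac az\Big)^k\Big(\frac{1-a}{1-z}\Big)^{n-k}.$$
This is a product over the rounds of the window, with factor one when arm $*$ is not pulled. Each pull fails with probability at most $z$, and $a>z$, so every factor has conditional mean at most one. Hence $\mathbb E[\Lambda\mid\mathcal H_{t-\tau}]\le1$.

On the event,
$$\frac az\Lambda=\exp\Big((n+1)\Big[f\log\frac az+(1-f)\log\frac{1-a}{1-z}\Big]\Big)\ge e^{v\,\mathrm{kl}(a,z)}=e^{3x/4}.$$
By Markov's inequality, its probability is at most $(a/z)e^{-3x/4}$.

The variational formula for relative entropy gives
$$a\le\mathrm{kl}(a,z)+\log(1+(e-1)z)\le x/v+2z.$$
So $a/z\le(2+x)A_v$. Finally, $(2+x)e^{-3x/4}\le12e^{-2x/3}=12\sqrt{u/c_0}$. ∎

**Lemma 6.** *Let $m\ge\varepsilon^{-2}$ be an integer, and let $Y_b:=|\{t\in J_b:\Theta_t<y,\ T_{*,t}<m\}|$.*

*(a) If $\mu_{*,t}\ge y+\varepsilon$ on $J_1$, then $\mathbb E[Y_1]\le C\varepsilon^{-2}\log(em)$.*

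*(b) If $b\ge2$ and $\mu_{*,t}\ge y+\varepsilon$ on $J_{b-1}\cup J_b$, then $\mathbb E[Y_b\mid\mathcal H_{\min J_{b-1}}]\le C\tau(m/\tau)^{1/3}$.*

*Proof.* Given $\mathcal H_t$, let $q_t$ be the probability that the samples of all other arms are below $y$. Then $\Theta_t<y$ has probability $(1-p_t)q_t$, while $i_t=*$ has probability at least $p_tq_t$. This gives the inequality of Agrawal and Goyal (2017):
$$\mathbb P(\Theta_t<y\mid\mathcal H_t)\le(1/p_t-1)\,\mathbb P(i_t=*\mid\mathcal H_t). \tag{5}$$

(a) Generate the reward of the $n$-th pull of arm $*$, if made at round $t$, as $\mathbb 1\{V_n\le\mu_{*,t}\}$, where the $V_n$ are i.i.d. uniform on $[0,1]$. Within $J_1$, the first $n$ rewards sum to at least $S'_n:=\sum_{k\le n}\mathbb 1\{V_k\le y+\varepsilon\}$. No reward expires during $J_1$, so at most one pull is made with $T_{*,t}=n$. By (5) and Lemma 3,
$$\mathbb E[Y_1]\le\sum_{n<m}\mathbb E\big[1/\pi_y(n,S'_n)-1\big]\le C\varepsilon^{-2}\log(em).$$

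(b) Split the rounds counted by $Y_b$ according to the range $v\le T_{*,t}+1<\frac43v$, where $v$ runs over the powers of $4/3$ in $[1,m]$. Fix $v$ and $u>0$.

By Lemma 5, the rounds with $p_t<u$ contribute at most $C\tau A_v\sqrt u$ in conditional expectation. By (4), at most $\frac43v$ pulls of arm $*$ in $J_b$ are made in this range. So, by (5), the rounds with $p_t\ge u$ contribute at most $4v/(3u)$.

With $u=(v/(A_v\tau))^{2/3}$, the two contributions total at most
$$C\tau^{2/3}(A_v^2v)^{1/3}\le C\tau^{2/3}\big(v^{1/3}+(v\varepsilon^2)^{-1/3}\big).$$
Both terms form geometric series in $v$. Their sum is at most $C\tau^{2/3}(m^{1/3}+\varepsilon^{-2/3})\le C\tau^{2/3}m^{1/3}$. ∎

**Lemma 7.** *If $J_b$ contains a clean round and $650\,\sigma\tau\le x\le1$, then*
$$\mathbb E\,|\{t\in J_b:\Delta_{i_t,t}>x\}|\le\frac{CK\log\tau}{x^2}.$$

*Proof.* Let $\varepsilon:=x/23$ and $m:=\lceil16\varepsilon^{-2}\log\tau\rceil$. It suffices to prove the bound $CKm$, so we may assume $\tau\ge8Km$.

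Let $I$ be the union of the blocks with indices $\max\{1,b-6\},\dots,b$. It lies within one phase. Put $\nu_i:=\min_{t\in I}\mu_{i,t}$. Since $7\sigma\tau\le\varepsilon/4$, we have $\mu_{i,t}\in[\nu_i,\nu_i+\varepsilon/4]$ on $I$.

Let arm $*$ maximize $\nu_i$, and put $y:=\nu_*-\varepsilon$. If $y\le0$, all the variables $Y_a$ of Lemma 6 vanish, so its conclusions still hold.

Call a pull *light* if $T_{i_t,t}<m$. By (4), each block has at most $Km$ light pulls.

*Step 1: accurate samples.* Let $I'$ be the union of the blocks with indices $\max\{1,b-5\},\dots,b$. The window of every round of $I'$ lies in $I$. Let $\mathcal E$ be the event that
$$|\vartheta_{i,t}-\nu_i|\le\varepsilon\quad\text{for all }t\in I'\text{ and all }i\text{ with }T_{i,t}\ge m.$$
For each pair $(i,t)$, apply Lemma 1(a) from the first round of the window with $a=\varepsilon/4$, and Lemma 1(b) with $a=\varepsilon/2$. This gives
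$$\mathbb P(\mathcal E^c)\le6\tau K\cdot4e^{-m\varepsilon^2/8}\le24K/\tau.$$

*Step 2: the largest sample falls slowly.* Suppose that $\mathcal E$ holds, that $J_a\cup J_{a+1}\subseteq I'$, and that $\Theta_t\ge\lambda$ in at least $\tau/2$ rounds of $J_a$. We claim that $\Theta_t\ge\lambda-4\varepsilon$ throughout $J_{a+1}$.

A pull that is not light and has $\Theta_t\ge\lambda$ goes to an arm with $\nu_i\ge\lambda-\varepsilon$. These arms thus receive at least $\tau/2-Km$ pulls in $J_a$. In each of the first $2Km$ rounds of $J_{a+1}$, at least $\tau/2-3Km\ge Km$ of those pulls are still in the window. One of these arms therefore has $T_{i,t}\ge m$, which gives $\Theta_t\ge\lambda-2\varepsilon$.

At least $Km$ of the pulls in these $2Km$ rounds are not light, and so go to arms with $\nu_i\ge\lambda-3\varepsilon$. One such arm receives at least $m$ of them. It has $T_{i,t}\ge m$ for the rest of $J_{a+1}$, so its samples stay at or above $\lambda-4\varepsilon$. This proves the claim.

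*Step 3: the largest sample was recently high.* Say that block $a$ *fails* if $Y_a>\tau/2$. By Lemma 6(a) and $m\le\tau$, we have $\mathbb E[Y_1]\le Cm$ whenever $b\le6$. Thus, for $2\le b\le6$, block 1 fails with probability at most $Cm/\tau$.

For $b\ge7$, consider the blocks $a=b-5,\,b-3,\,b-1$. By Lemma 6(b), each fails with probability at most $C(m/\tau)^{1/3}$ given $\mathcal H_{\min J_{a-1}}$. That history determines whether the earlier of these blocks failed. So all three fail with probability at most $Cm/\tau$.

*Step 4: conclusion.* Let $b\ge2$. Outside an event of probability at most $(Cm+24K)/\tau$, the event $\mathcal E$ holds and some block $a$ with $\max\{1,b-5\}\le a<b$ does not fail. On $\mathcal E$, the inequality $\Theta_t<y$ at a round of $I'$ forces $T_{*,t}<m$. Hence $\Theta_t\ge y$ in at least half of $J_a$.

At most five applications of Step 2 give $\Theta_t\ge\nu_*-21\varepsilon$ throughout $J_b$. Every pull in $J_b$ that is not light then has $\nu_{i_t}\ge\nu_*-22\varepsilon$, and so $\Delta_{i_t,t}\le23\varepsilon=x$. The expected count is at most $Km+Cm+24K$.

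For $b=1$, on $\mathcal E$, every pull with $\Delta_{i_t,t}>x$ is either light or counted by $Y_1$. The same bound follows. ∎

**Proof of Theorem 1.** The rounds that are not clean cost at most $8\tau B_N$.

Let $x_0:=\max\{650\,\sigma\tau,\sqrt\gamma\}$. If $x_0\ge\Delta_0$, then $x_0=\sqrt\gamma\le\gamma/\Delta_0$. By (3), the rounds with $0<\Delta_{i_t,t}\le x_0$ therefore cost at most
$$x_0H(x_0)\le Gx_0^2+\gamma N/\Delta_0\le CG\sigma^2\tau^2+G\gamma+\gamma N/\Delta_0.$$

Now let $x=2^kx_0<1$ with $k\ge0$. By Lemma 4, all clean rounds with $x<\Delta_{i_t,t}\le2x$ lie in a deterministic set of at most $2H(3x)/\tau$ blocks, each containing a clean round. By Lemma 7 and (3), their expected cost is at most
$$2x\cdot\frac{2H(3x)}\tau\cdot\frac{CK\log\tau}{x^2}\le C\gamma\Big(G+\frac Nx\mathbb 1\{3x\ge\Delta_0\}\Big).$$
There are at most $\log(e/\gamma)$ values of $x$. The sum of $1/x$ over those with $3x\ge\Delta_0$ is at most $6/\Delta_0$. Adding the costs proves the theorem. ∎

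**Proof of Corollary 1.** We have $2\le\tau\le N$. Each of $\tau B_N$, $N\sigma^2\tau^2$ and $KN/\tau$ is at most $C(\sqrt{KB_NN}+N(K\sigma)^{2/3})$. So Theorem 1 gives the claim whenever it applies. Otherwise $\gamma>1$ or $(K\sigma)^{1/3}\ge\Delta_0/1300$, and the claim follows from $\overline R_N\le N$. ∎

## Appendix C. Multi-Window Algorithm: Proofs

**Proof of Theorem 2.** If there is no level, then $2K/\tau\ge\rho_0>1$ and the bound is trivial. Otherwise let the levels be $0,\dots,J$. The definitions give
$$4\le\frac{\rho_{j+1}}{\rho_j}\le8,\qquad\sigma(w_j-1)\le\delta_j,\qquad\frac K{\delta_j^2}\le\rho_jw_j.$$

Fix a level $k$ and a clean round $t$, and let $i^*$ be a fixed optimal arm at that round. If $\Delta_{i_t,t}>5\delta_k$, then at least one of the following holds:
$$\text{(i)}\ \ U_{i^*,t}<\mu_t^*-\delta_k,\qquad\qquad\text{(ii)}\ \ U_{i_t,t}>\mu_{i_t,t}+4\delta_k.$$

*Event (i).* In the current block of level $j$, the means move by at most $\delta_j$. So (i) requires a level $j$ at which arm $i^*$ has at least $n_j$ rewards, with centered average below $-(\delta_j+\delta_k)$. By Lemma 1(a) and $\ell_j\ge1$, its probability is at most
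$$\sum_{j=0}^Je^{-2\ell_j(1+2^{j-k})^2}\le\sum_{j=0}^J\rho_je^{-2\cdot4^{j-k}}\le\rho_k\Big(\frac43+\sum_{d\ge1}8^de^{-2\cdot4^d}\Big)\le2\rho_k.$$

*Event (ii).* Either the selected arm has fewer than $n_k$ rewards in its block of level $k$, or their centered average exceeds $\delta_k$. For each arm and each $n$, at most one pull in that block is made with exactly $n$ earlier rewards. By Lemma 1(a), the expected number of clean rounds of the block satisfying (ii) is at most
$$K\Big(n_k+\sum_{n\ge1}e^{-2n\delta_k^2}\Big)\le\frac{3K\ell_k}{\delta_k^2}\le3\rho_k\ell_kw_k.$$

*Pseudo-regret.* A block of level $k$ thus contains, in expectation, at most $5\rho_k\ell_kw_k$ clean rounds with $\Delta_{i_t,t}>5\delta_k$. By Lemma 4, the clean rounds with $5\delta_k<\Delta_{i_t,t}\le10\delta_k$ cost at most $100\,\delta_k\rho_k\ell_kH(12\delta_k)$.

The rounds with $\Delta_{i_t,t}\le5\delta_J$ cost at most $5\delta_JH(5\delta_J)$. Since $\rho_J>1/8$, this is at most the bound just obtained for $k=J$. Using (3),
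$$\overline R_N\le8\tau B_N+CG\sum_{k=0}^J\Big(\frac K\tau+\frac{K\sigma}{\delta_k}\Big)\ell_k+CN\sum_{k\le J:\,12\delta_k\ge\Delta_0}\delta_k\rho_k\ell_k.$$

Since $\rho_k\ge4^kK/\tau$, we have $\ell_k\le L$ and $J+1\le L$. Hence $\sum_k(K/\tau)\ell_k\le KL^2/\tau$.

With $\xi:=(K\sigma)^{1/3}$, we have $(\xi/\delta_k)^3\le\rho_k\le1$. Hence
$$\sum_{k=0}^J\frac{K\sigma}{\delta_k}\ell_k\le\xi^2\sum_{k:\,\delta_k\ge\xi}\frac\xi{\delta_k}\Big(1+3\log\frac{\delta_k}\xi\Big)\le C\xi^2.$$

Finally, if $12\delta_k\ge\Delta_0\ge\sigma\tau$, then $\delta_k\rho_k\le13K/(\tau\delta_k)$. So the last sum is at most $CKL/(\tau\Delta_0)$. ∎

## Appendix D. Lower Bounds: Proofs

We use Pinsker's inequality, the chain rule for relative entropy, and the Bretagnolle–Huber inequality $\mathbb P(A)+\mathbb Q(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$ (Lattimore & Szepesvári, 2020, Chapters 14 and 15).

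Under (2) we have $\sigma<1/8$. Fix an odd integer $r\in[1/(2\sigma),1/\sigma]$, and let $M_0:=\lfloor G\sigma/16\rfloor\ge G\sigma/32$.

A *ramp* moves a mean between $1/4$ and $3/4$ in $r$ equal steps, each of size at most $\sigma$. Along a ramp, the distance from $1/2$ is an odd multiple of $1/(4r)$, and each value occurs at most twice. Suppose that an instance has at most $2M_0$ ramps, each crossing an arm of mean $1/2$, and that $g_t=1/4$ at all other rounds. Then
$$H(\Delta)\le16M_0r\Delta\le G\Delta\qquad\text{for }\Delta<1/4. \tag{6}$$

**Proof of Theorem 3.** It suffices to prove each of the three terms separately. In each construction, the horizon contains $M$ epochs whose means are drawn independently. We bound the regret of an epoch conditionally on everything before it, and then add over the epochs.

*Step 1: a hidden rise.* Let $M$ and $h$ be positive integers with $Mh\le N/2$. Each epoch consists of $\lfloor N/(Mh)\rfloor$ slots of $h$ rounds. By default, arm 1 has mean $1/2$ and all other arms have mean $1/4$. Let $P$ be the number of pairs formed by an arm $i\ge2$ and a slot of the epoch. Then $P\ge2$ and
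$$\frac{KN}{4Mh}\le P\le\frac{KN}{Mh}.$$

With probability $1/2$, the epoch keeps the default means. Otherwise one pair is drawn uniformly and only its arm is altered. That arm is unchanged before the slot. During the slot its mean lies in $[1/4,3/4]$, and it equals $3/4$ in at least $h/2$ rounds.

For a pair $p$, let $n_p$ be the expected number of pulls of its arm in its slot under the default means. Let $\bar n$ be the average of the $n_p$. The regret under the default means is $P\bar n/4$.

Up to the end of the slot, the relative entropy from the default law to the law under $p$ is at most $n_p\,\mathrm{kl}(1/4,3/4)\le n_p$. Let $A$ be the event that the arm is pulled at least $h/4$ times in the slot. Its default probability is at most $4n_p/h$. So, under $p$, the event $A^c$ has probability at least $\frac12e^{-n_p}-4n_p/h$, and on $A^c$ the regret is at least $h/16$.

By Jensen's inequality, the regret of the epoch is at least
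$$\frac12\Big(\frac{P\bar n}4+\frac{he^{-\bar n}}{32}-\frac{\bar n}4\Big)\ge\frac{P\bar n+he^{-\bar n}}{64}\ge\frac P{64}\log\Big(1+\frac hP\Big).$$
For the last step, note that the minimum of $Pn+he^{-n}$ over $n\ge0$ equals $h$ if $h\le P$, and $P(1+\log(h/P))$ otherwise. Provided that all the instances belong to $\mathcal C$, we obtain
$$R^*\ge\frac{KN}{256h}\log\Big(1+\frac{Mh^2}{KN}\Big). \tag{7}$$
If $KM\le N/16$, the choice $h=\lceil\sqrt{KN/M}\rceil$ satisfies $Mh\le N/2$ and gives $R^*\ge c\sqrt{KMN}$.

*Step 2: the first term.* Let $B_N\ge1$ and $M=\lceil B_N/2\rceil$. The altered arm jumps to $3/4$ at the start of its slot. It stays there until the epoch ends or, in the last epoch, until round $N$. There are at most $2M-1\le B_N$ breakpoints, and $g_t=1/4$ always. Thus $R^*\ge c\sqrt{KB_NN}$.

*Step 3: the third term.* Let $M=M_0$ and $h=\max\{4r,\lceil\sqrt{KN/M}\rceil\}$. By (2), $KM\le N/16$ and $Mh\le N/2$. At position $k$ of its slot, the altered arm has mean $\frac14+\frac1{2r}\min\{k,h-k,r\}$. These instances have no breakpoints, and they belong to $\mathcal C$ by (6).

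Write $q:=G/(K\sigma N)$. If $h>4r$, Step 1 gives
$$R^*\ge c\sqrt{KMN}\ge cK\sigma N\sqrt q\ge cK\sigma N\log(1+\sqrt q).$$
If $h=4r$, then $2/\sigma\le h\le4/\sigma$ and $Mh^2/(KN)\ge\max\{1,q/8\}\ge\sqrt{q/8}$. So (7) again gives $R^*\ge cK\sigma N\log(1+\sqrt q)$.

*Step 4: the second term.* Let $M=M_0$ and $h:=\lfloor\frac14(K/\sigma^2)^{1/3}\rfloor$. By (2), $h\ge1$, $\sigma h\le1/4$ and $2hM\le N$. Use epochs of $2h$ rounds. In each epoch, one uniformly drawn arm has mean
$$\tfrac12+\sigma\big(\min\{k,2h+1-k\}-\tfrac12\big)$$
at position $k$, and all other arms have mean $1/2$. In the $k$-th round after the last epoch, arm 1 has mean $\frac12+\min\{\frac14,\sigma(k-\frac12)\}$ and the others have mean $1/2$.

There are no breakpoints. Every value of $g_t$ below $1/4$ is an odd multiple of $\sigma/2$, and each occurs at most $2M+1$ times. Hence $H(\Delta)\le(4M+2)\Delta/\sigma\le G\Delta$ for $\Delta<1/4$.

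Fix an epoch. Let $\mathbb P_i$ be the law when arm $i$ is drawn, and let $\mathbb P_0$ be the auxiliary law in which all means equal $1/2$ during the epoch. Since $\mathrm{kl}(\frac12,\frac12+a)\le4a^2$ for $0\le a\le1/4$, we have $\sum_i\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le8\sigma^2h^3$. By Pinsker's and Jensen's inequalities, every round $t$ of the epoch satisfies
$$\frac1K\sum_i\mathbb P_i(i_t=i)\le\frac1K+\sqrt{\frac{4\sigma^2h^3}K}\le\frac34.$$
The gaps of an epoch sum to $\sigma h^2$. Therefore $R^*\ge M\sigma h^2/4\ge cG(K\sigma)^{2/3}$. ∎

**Proof of Corollary 2.** Both lower bounds follow from Theorem 3. For the first, use $\log(1+x)\ge\min\{x,1\}\log2$. For the second, use $G/(K\sigma N)\ge(K\sigma)^{-\eta}$.

Suppose that $G\ge K\sigma N$. Apply Theorem 2 with
$$\tau=\min\big\{\lfloor\Delta_0/\sigma\rfloor,\ \lceil\sqrt{KN/B_N}\log N\rceil\big\},$$
which is admissible by (2). We always have $\tau B_N=O(\sqrt{KB_NN}\log N)$. If the second value is the minimum, the last term of Theorem 2 has this order too. If the first is the minimum, then $L\le\log(1/(K\sigma))$ and $K\sigma L^2\le C(K\sigma)^{2/3}$. The last term is then $O(K\sigma NL+G(K\sigma)^{2/3})$. This proves both upper bounds in this case.

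Suppose that $G<K\sigma N$. If the optimal arm changes between rounds $t$ and $t+1$ of a phase, then $g_t\le2\sigma<\Delta_0$. So it changes at most $B_N+2G\sigma$ times in all. Against a fixed sequence of arms with at most $Q$ constant pieces, tuned Exp3.S has expected regret $O(\sqrt{KQN\log(KN)})$ (Auer et al., 2002, Corollary 8.3). Taking $Q=\lfloor B_N+2G\sigma\rfloor+1$ finishes the proof. ∎

**Proof of Theorem 4.** Let $\tau_0:=(N/(G\sigma^2))^{1/3}$. Then
$$\sigma^{-2/3}\le\tau_0\le\min\{1/\sigma,N^{2/3}\},\qquad N/\tau_0=G\sigma^2\tau_0^2=G^{1/3}(\sigma N)^{2/3}.$$
Let $C_1\ge1$ be a large universal constant, and take $\sigma_0$ small in terms of $C_1$.

*Case 1: $\tau\le C_1\tau_0$.* Since $N\ge16/\sigma_0$, we have $\tau\le N/2$. Give the two arms the constant means $1/4$ and $0$.

For $t>\tau$, let $V_t:=(1+\sum_{s=t-\tau}^{t-1}X_{1,s})/(\tau+2)$, so that $\mathbb E[V_t]\le1/2$. When $T_{2,t}=0$, arm 2 is selected with conditional probability $1-V_t$. Therefore
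$$\mathbb P(i_t=2)\ge\mathbb P(T_{2,t}=0)-\tfrac12\ge\tfrac12-\mathbb E[T_{2,t}].$$
Let $Q$ be the expected total number of pulls of arm 2. Summing over $t>\tau$ gives $Q\ge(N-\tau)/2-\tau Q$. The regret is thus $Q/4\ge cN/\tau\ge cN/\tau_0$.

*Case 2: $\tau>C_1\tau_0$.* Arm 2 has mean $1/2$. Arm 1 has mean $3/4$, apart from $M_0$ dips. To place them, divide the last $8rM_0\le N/2$ rounds into stretches of $8r$ rounds. Each stretch starts with a ramp down to $1/4$, followed at once by a ramp back up. By (6), this instance is in $\mathcal C$. Put
$$d:=\lfloor\min\{\tau,r\}/4\rfloor,\qquad w:=\min\{\tau,N\},\qquad\varepsilon:=\sigma d/192.$$
Then $d\ge c\tau_0$, $w\ge4d$ and $\sigma^2d^3\ge c\min\{C_1^3,1/\sigma_0\}$. We choose $C_1$ and $\sigma_0$ so that $d\ge8$ and $4e^{-d\varepsilon^2/4}\le1/8$.

Fix a dip. Let $D$ be its first $d$ rounds with $\mu_{1,t}<1/2$. For $t\in D$, let $W_t$ be the window of round $t$, and let $W:=\bigcup_{t\in D}W_t$.

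Each $W_t$ has at most $w$ rounds and contains the $\lfloor w/2\rfloor\ge2d$ rounds just before $D$. From these, discard the last $d$ and those in earlier dips. The latter make up at most a quarter of them. At least $w/12$ rounds remain, and in each of them $\mu_{1,s}-\frac12\ge d/(2r)\ge\sigma d/2$. Hence
$$\sum_{s\in W_t:\,i_s=1}\Big(\mu_{1,s}-\frac12\Big)=\sum_{s\in W_t}\Big(\mu_s^*-\frac12\Big)-\sum_{s\in W_t}\Delta_{i_s,s}\ge8w\varepsilon-\sum_{s\in W}\Delta_{i_s,s}. \tag{8}$$

Let $\mathcal B$ be the event that $\sum_{s\in W}\Delta_{i_s,s}>4w\varepsilon$, and let $m:=\lceil d/8\rceil$. Fix $t\in D$ and consider three further events:

- The centered rewards of arm 1 in $W_t$ sum to less than $-w\varepsilon$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-2w\varepsilon^2}$.
- $T_{1,t}\ge1$ and $\vartheta_{1,t}<(S_{1,t}-w\varepsilon)/T_{1,t}$. By Lemma 1(b) and $T_{1,t}\le w$, this has probability at most $e^{-2w\varepsilon^2}$.
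- $T_{2,t}\ge m$ and $\vartheta_{2,t}\ge\frac12+2\varepsilon$. By Lemma 1, this has probability at most $2e^{-2m\varepsilon^2}$.

These probabilities sum to at most $1/8$. If neither $\mathcal B$ nor any of the three events occurs, (8) gives $\vartheta_{1,t}\ge\frac12+2\varepsilon$. Arm 2 can then be selected only with $T_{2,t}<m$, which happens at most $m\le d/4$ times in $D$. So the expected number of pulls of arm 1 in $D$ is at least $d(\frac58-\mathbb P(\mathcal B))$.

Any $k$ pulls of arm 1 in $D$ cost at least $k^2/(4r)$. If $\mathbb P(\mathcal B)\le1/2$, Jensen's inequality shows that the expected regret in $D$ is at least $\sigma d^2/256$. If $\mathbb P(\mathcal B)>1/2$, the expected regret in $W$ is at least $2w\varepsilon$.

One of these alternatives holds for at least half of the dips. The sets $D$ are disjoint. Each round lies in at most $1+w/r$ of the sets $W$, and $w/(1+w/r)\ge2d$. In either case,
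$$\overline R_N(\text{SW-TS})\ge cM_0\sigma d^2\ge cG\sigma^2\tau_0^2=c\,G^{1/3}(\sigma N)^{2/3}.\qquad∎$$
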